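\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Consistency for Distributed Feature Screening via Pearson Partial Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the exponential consistency theorem of Pang and Xia for three distributed estimators of partial correlation: the simple average, the aggregated moment estimator and the jackknife-debiased average. On any subsample, one random variable controls both the estimation error and the jackknife correction. Its square is an average of squared signed sums, so Jensen's and Markov's inequalities bound its tail. The three inequalities of the theorem then follow together, without quoting any concentration result. The additional term in the original jackknife bound turns out to be unnecessary. Sure screening, the bound on the model size and ranking consistency are immediate consequences.
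\end{abstract}

\section{Introduction}

When a data set has a very large number of features, a common first step is to rank them by a measure of association with the response and discard the weak ones. \citet{FanLv} introduced this strategy with Pearson correlation and showed that it keeps every important feature with probability tending to one. Guarantees of this kind rest on an exponential bound for the error of the estimated association.

When the sample is also too large for one machine, the association has to be estimated from pieces of the data. \citet{LiLiXiaXu} wrote it as a function of component parameters and aggregated unbiased local estimates of the components. \citet{ZhuPanWuWang} used subsampling, with both aggregated moments and jackknife debiasing. \citet{PangXia} adapted these ideas to Pearson partial correlation, obtaining the methods SAPS, ACPS and JDPS. Their Theorem~1 gives an exponential error bound for each method, and their Theorems~2--4 on screening are deduced from it.

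The proof of \citet{PangXia} has several stages. It bounds a moment generating function through moment estimates, derives a tail bound for U-statistics, and carries that bound through sums, products, quotients and square roots by a lemma of \citet{LiLiXiaXu}. The jackknife then needs a separate argument, with a first-order expansion, a quoted Bernstein inequality for weighted sums, and a union bound over the deleted observations. That argument also needs repair. Its weights depend on the data, while the quoted inequality is for fixed weights. Moreover, it bounds a gradient on a ball containing points where the partial correlation is undefined.

For SAPS and ACPS alone, Bernstein's inequality and a local Lipschitz bound give a standard shortcut. The difficulty lies with JDPS. Its correction is governed by squares of sub-exponential variables, which need not have any exponential moment.

In this paper, we treat the three methods at once. If $U_1,\ldots,U_m$ are the centered moment vectors of a subsample, we put
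\begin{equation}\label{R}
R=\frac1m\Big(\Big\|\sum_{i=1}^m U_i\Big\|^2+\sum_{i=1}^m\|U_i\|^2\Big)^{1/2}.
\end{equation}
When $R$ is small, Taylor's formula bounds both the estimation error and the jackknife correction by a multiple of $R$. Since $x\mapsto\cosh\sqrt x$ is convex, the usual exponential bound for a scalar sample mean also applies to $R$. These two facts make up the proof. There is no truncation, and the only union bound is over features and machines.

The ingredients have precedents. Taylor expansion of the jackknife for a smooth function of a mean is classical \citep{Miller}, and \citet{WuZhuWang} use it for the asymptotics of averaged jackknife estimators. \citet{Pinelis} used the hyperbolic cosine of a norm to prove Bernstein inequalities in smooth Banach spaces, and up to constants our Lemma~\ref{tail} is a special case of his results. Averaging over signs is familiar from Khintchine's inequality, and \citet{LiuPowerChen} bound norms by a related average of moment generating functions over directions. Our contribution is the reduction of the whole theorem to \eqref{R}, whose tail can be bounded directly in a few lines.

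Section~2 recalls the estimators. Section~3 states the conditions and theorems, and Section~4 contains concluding remarks. The Appendix gives the complete proofs.

\section{Distributed Feature Screening Based on Partial Correlation}

\subsection{Model and Notations}

We observe $N$ independent copies of $(Y,X_1,\ldots,X_p,Z)$, where $Y$ is the response and $Z$ is the conditional variable. The utility of feature $j$ is $\omega_j=|\rho_j|$, where
\begin{equation}\label{partial}
\rho_j=\frac{\rho_{Y,X_j}-\rho_{X_j,Z}\,\rho_{Y,Z}}{\sqrt{(1-\rho_{X_j,Z}^2)(1-\rho_{Y,Z}^2)}}
\end{equation}
and $\rho_{A,B}$ denotes Pearson correlation. The important features form the set $\mathcal M=\{j:\omega_j>0\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. Let
$$
W_j=(X_jY,\;X_jZ,\;YZ,\;X_j,\;Y,\;Z,\;X_j^2,\;Y^2,\;Z^2)^T,\qquad \theta_j=EW_j .
$$
Expressing variances and covariances by moments turns \eqref{partial} into $\rho_j=g(\theta_j)$. The function $g$ does not depend on $j$. It is infinitely differentiable on the open set $G\subset\mathbb R^9$ where the three variances are positive and the two correlations with $Z$ lie in $(-1,1)$. Outside $G$ we set $g=0$; this choice plays no role.

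\subsection{Distributed Feature Screening Methods}

For a set $\mathcal S$ of observation indices, let $\bar W_{j,\mathcal S}$ be the sample mean of $W_j$ over $\mathcal S$. If $|\mathcal S|=m\ge2$, the sample partial correlation and its jackknife correction are
$$
\hat\rho_{j,\mathcal S}=g(\bar W_{j,\mathcal S}),\qquad
\hat\Delta_{j,\mathcal S}=\frac{m-1}{m}\sum_{i\in\mathcal S}\big\{g(\bar W_{j,\mathcal S\setminus\{i\}})-g(\bar W_{j,\mathcal S})\big\}.
$$
Split $\{1,\ldots,N\}$ into blocks $\mathcal S_1,\ldots,\mathcal S_K$ of size $n=N/K\ge2$. The SAPS, ACPS and JDPS estimators of \citet{PangXia} are, in this order,
$$
\bar\omega_j=\Big|\frac1K\sum_{k=1}^K\hat\rho_{j,\mathcal S_k}\Big|,\qquad
\tilde\omega_j=\Big|g\Big(\frac1K\sum_{k=1}^K\bar W_{j,\mathcal S_k}\Big)\Big|,\qquad
\bar\omega^D_j=\Big|\frac1K\sum_{k=1}^K(\hat\rho_{j,\mathcal S_k}-\hat\Delta_{j,\mathcal S_k})\Big|.
$$
Each method keeps the features whose estimated utility is at least a threshold $\gamma$. The resulting sets are denoted by $\bar{\mathcal M}$, $\tilde{\mathcal M}$ and $\bar{\mathcal M}^D$.

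\section{Theoretical Property}

We work under the three conditions of \citet{PangXia}.

\begin{condition}\label{c1}
For some $\kappa_0>0$ and $D_0$, every coordinate $W_{j,s}$ of every $W_j$ satisfies $E\exp(\kappa|W_{j,s}|)<D_0$ whenever $0\le\kappa\le\kappa_0$.
\end{condition}

\begin{condition}\label{c2}
The variables $Y,X_1,\ldots,X_p,Z$ have positive variances, and no two of them have correlation $\pm1$.
\end{condition}

\begin{condition}\label{c3}
For some $c>0$ and $\tau\in(0,1/2)$, we have $\omega_j\ge2cN^{-\tau}$ for all $j\in\mathcal M$.
\end{condition}

In Condition~\ref{c1}, necessarily $D_0>1$, and we may assume $\kappa_0\le1$. Condition~\ref{c2} puts every $\theta_j$ in $G$. We fix a compact set $\Theta\subset G$ containing $\theta_1,\ldots,\theta_p$. This is no extra assumption, since the set of these $p$ points will do.

\begin{theorem}\label{main}
Under Conditions~\ref{c1} and~\ref{c2}, there is $\beta\in(0,1)$, depending only on $(\kappa_0,D_0,\Theta)$, with the following property. For $\epsilon>0$, put $q_m(\epsilon)=2\exp\{-\beta m\min(\epsilon^2,1)\}$ and $c_1=2\beta^{-1}\max(\epsilon^2,1)$. Then
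\begin{align*}
P\Big(\max_{1\le j\le p}|\bar\omega_j-\omega_j|\ge\epsilon\Big)&\le pKq_n(\epsilon)\le pKc_1(1-\epsilon^2/c_1)^n,\\
P\Big(\max_{1\le j\le p}|\tilde\omega_j-\omega_j|\ge\epsilon\Big)&\le p\,q_N(\epsilon)\le p\,c_1(1-\epsilon^2/c_1)^N,\\
P\Big(\max_{1\le j\le p}|\bar\omega^D_j-\omega_j|\ge\epsilon\Big)&\le pKq_n(\epsilon)\le pKc_1(1-\epsilon^2/c_1)^n.
\end{align*}
If the maxima are restricted to a fixed set $A$ of features, then $p$ may be replaced by $|A|$.
\end{theorem}

Theorem~\ref{main} contains Theorem~1 of \citet{PangXia}, with their $c_2$ and $c_3$ equal to $c_1$. Their JDPS bound has the further term
$$
36pK\exp\{-c_4n\min(c_5^2\epsilon^2,c_5\epsilon)\}+36pN\exp\{-c_6(n-1)\},
$$
which can therefore be dropped. Our $c_1$ does not depend on $N$ or $K$, and it is the same for all $\epsilon\le1$. This allows $\epsilon$ to shrink with $N$ in the next result, which contains their Theorem~2.

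\begin{theorem}[Sure Screening Property]\label{sure}
Assume Conditions~\ref{c1}--\ref{c3}, and put $\gamma=cN^{-\tau}$ and $d=2\max\{1,(\beta c^2)^{-1}\}$. Then
\begin{align*}
\min\big\{P(\mathcal M\subseteq\bar{\mathcal M}),\,P(\mathcal M\subseteq\bar{\mathcal M}^D)\big\}&\ge1-|\mathcal M|Kd(1-N^{-2\tau}/d)^n,\\
P(\mathcal M\subseteq\tilde{\mathcal M})&\ge1-|\mathcal M|d(1-N^{-2\tau}/d)^N.
\end{align*}
\end{theorem}

\begin{theorem}[Model Size and Ranking Consistency]\label{rank}
In the setting of Theorem~\ref{sure}, let $\hat\omega_j$ be any of the three estimators and $\hat{\mathcal M}$ its selected set. With probability at least $1-pKq_n(\gamma/2)$,
$$
|\hat{\mathcal M}|\le2c^{-1}N^\tau\sum_{j=1}^p\omega_j
\qquad\text{and}\qquad
\min_{j\in\mathcal M}\hat\omega_j>\max_{j\notin\mathcal M}\hat\omega_j .
$$
\end{theorem}

Suppose that $p=O(e^{N^{v_1}})$ and $K=O(N^{v_2})$, where $v_1,v_2>0$ and $v_1<1-2\tau-v_2$. For fixed $\beta$, the probabilities in Theorems~\ref{sure} and~\ref{rank} tend to one, which gives Theorems~3 and~4 of \citet{PangXia}. Under Condition~\ref{c1}, one $\Theta$, and hence one $\beta$, serves for all $p$ provided the variances stay away from $0$ and the correlations with $Z$ stay away from $\pm1$.

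This uniform reading of Condition~\ref{c2} is implicit in the original asymptotic statements, and it cannot simply be omitted. For example, let $X_j=j^{-2}Y+B_j\xi_j$, where $Y,Z,\xi_j$ are standard normal, $B_j$ is Bernoulli with mean $j^{-2}$, and all these variables are independent. Conditions~\ref{c1} and~\ref{c2} hold, and $\omega_j\le1/j$. Take $p=N\ge3$. With probability $(1-N^{-2})^N\to1$, all observed values of $B_p$ are zero, and then $\tilde\omega_p=1$ almost surely. Thus the ACPS bound fails here for any constant that is independent of $p$.

\section{Concluding Remarks}

The proof of Theorem~\ref{main} uses nothing about partial correlation except that it is a twice continuously differentiable function of a fixed number of sub-exponential means. It therefore also covers partial correlation given any fixed number of conditional variables, an extension raised by \citet{PangXia}. One lets $W_j$ list the monomials of degree one and two, assumes Condition~\ref{c1} for them, and takes $G$ to be the set where the covariance matrix is positive definite. Only the dimension $9$ in Lemma~\ref{tail}, and with it the numerical constant, changes.

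The knockoff procedure in Section~4 of \citet{PangXia} rests on a separate exchangeability argument, taken from the knockoff literature \citep[see][]{Candes}. We make no claim about its false discovery rate.

\section*{Appendix: Proofs of Theorems}

Fix a feature $j$ and a set $\mathcal S$ of $m\ge2$ observations, relabelled $1,\ldots,m$. We drop the subscripts $j$ and $\mathcal S$. Let $U_1,\ldots,U_m\in\mathbb R^9$ be the corresponding copies of $W-\theta$, let $\bar U$ be their mean, and define $R$ by \eqref{R}.

\begin{lemma}\label{tail}
For $0<t\le1$, we have $P(R\ge t)\le2\exp\{-m\kappa_0^2t^2/(72D_0^2)\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{tail}]
Let $|\lambda|\le1$. Each variable $u=\kappa_0U_{i,s}$ has mean zero, and $Ee^{|u|}\le D_0e^{\kappa_0|\theta_s|}\le D_0^2$ by Condition~\ref{c1} and Jensen's inequality. The exponential series gives $e^{\lambda u}\le1+\lambda u+\lambda^2e^{|u|}$, so $Ee^{\lambda u}\le e^{\lambda^2D_0^2}$. By independence, every signed sum
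$$
T_{\sigma,s}=\kappa_0\sum_{i=1}^m\sigma_iU_{i,s},\qquad \sigma\in\{-1,1\}^m,\quad 1\le s\le9,
$$
satisfies $E\cosh(\lambda T_{\sigma,s})\le e^{m\lambda^2D_0^2}$.

Averaging $T_{\sigma,s}^2$ over all $\sigma$ removes the cross terms. Hence, with $\mathbf 1=(1,\ldots,1)$,
$$
\frac{(\kappa_0mR)^2}{18}=\frac1{18}\sum_{s=1}^9\Big(T_{\mathbf 1,s}^2+2^{-m}\sum_\sigma T_{\sigma,s}^2\Big),
$$
which is a convex combination of the $T_{\sigma,s}^2$ with fixed weights. The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex on $[0,\infty)$, being a power series in $x$ with nonnegative coefficients. Jensen's inequality therefore gives
$$
E\cosh\big(\lambda\kappa_0mR/\sqrt{18}\big)\le e^{m\lambda^2D_0^2}.
$$
For $0<\lambda\le1$, Markov's inequality and $\cosh x\ge e^x/2$ yield
$$
P(R\ge t)\le2\exp\big(m\lambda^2D_0^2-\lambda\kappa_0mt/\sqrt{18}\big).
$$
Take $\lambda=\kappa_0t/(2\sqrt{18}D_0^2)$, which is at most $1$.
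\end{proof}

Since $\Theta$ is compact and $G$ is open, we can choose $r\in(0,1]$ such that the closed $r$-neighborhood of $\Theta$ lies in $G$. Let $L>0$ bound $\|\nabla g\|$ and $\|\nabla^2g\|$ on this compact neighborhood.

\begin{lemma}\label{taylor}
If $R\le r/3$, then $|\hat\rho-\rho|+|\hat\Delta|\le2LR$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{taylor}]
We have $\|\bar W-\theta\|=\|\bar U\|\le R$. Deleting observation $i$ moves the sample mean by $v_i=(\bar U-U_i)/(m-1)$, and
$$
\sum_{i=1}^mv_i=0,\qquad
\sum_{i=1}^m\|v_i\|^2=\frac{\sum_i\|U_i\|^2-m\|\bar U\|^2}{(m-1)^2}\le\frac{m^2R^2}{(m-1)^2}\le4R^2 .
$$
So $\bar W$ and all the points $\bar W+v_i$ lie in the closed ball of radius $3R\le r$ about $\theta$. On this ball, the mean value theorem gives $|\hat\rho-\rho|\le LR$. Since the $v_i$ sum to zero, Taylor's formula gives
$$
|\hat\Delta|\le\Big|\sum_{i=1}^m\big\{g(\bar W+v_i)-g(\bar W)-\nabla g(\bar W)^Tv_i\big\}\Big|
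\le\frac L2\sum_{i=1}^m\|v_i\|^2\le2LR^2\le LR .
$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $a=\min\{r/3,1/(2L)\}$ and $\beta=\kappa_0^2a^2/(72D_0^2)$. If $R<a\min(\epsilon,1)$, then Lemma~\ref{taylor} gives $|\hat\rho-\rho|+|\hat\Delta|<\epsilon$. By Lemma~\ref{tail}, for every $j$ and every $\mathcal S$ of size $m\ge2$,
\begin{equation}\label{one}
P\big(|\hat\rho_{j,\mathcal S}-\rho_j|+|\hat\Delta_{j,\mathcal S}|\ge\epsilon\big)\le q_m(\epsilon).
\end{equation}
By the triangle inequality, both $|\bar\omega_j-\omega_j|$ and $|\bar\omega_j^D-\omega_j|$ are at most
$$
\max_{1\le k\le K}\big(|\hat\rho_{j,\mathcal S_k}-\rho_j|+|\hat\Delta_{j,\mathcal S_k}|\big).
$$
Summing \eqref{one} over $j\in A$ and over the blocks gives the bound $|A|Kq_n(\epsilon)$ for SAPS and JDPS. The block means average to the full sample mean, so $\tilde\omega_j=|\hat\rho_{j,\{1,\ldots,N\}}|$. Summing \eqref{one} over $j\in A$ with $m=N$ gives the bound $|A|q_N(\epsilon)$ for ACPS.

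Finally, $x=\epsilon^2/c_1=\beta\min(\epsilon^2,1)/2$ lies in $[0,1/2]$, where $e^{-2x}\le1-x$. As $c_1\ge2$, we get $q_m(\epsilon)=2e^{-2mx}\le c_1(1-\epsilon^2/c_1)^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sure}]
We may assume $\mathcal M\ne\emptyset$, so that $2\gamma\le1$ by Condition~\ref{c3}. An important feature can be missed only if its estimation error exceeds $\gamma$. Apply Theorem~\ref{main} with $A=\mathcal M$ and $\epsilon=\gamma$, and note that
$$
q_m(\gamma)=2e^{-\beta c^2mN^{-2\tau}}\le d\,e^{-2mN^{-2\tau}/d}\le d(1-N^{-2\tau}/d)^m
$$
for $m=n$ and for $m=N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
By Theorem~\ref{main} and $q_N\le Kq_n$, all the errors $|\hat\omega_j-\omega_j|$ are below $\gamma/2$ with the stated probability. On this event every selected feature has $\omega_j>\gamma/2$, so $|\hat{\mathcal M}|\gamma/2\le\sum_j\omega_j$. On the same event, $\hat\omega_j>3\gamma/2$ for $j\in\mathcal M$, while $\hat\omega_j<\gamma/2$ for $j\notin\mathcal M$.
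\end{proof}

\end{document}
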